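# EXACT LOWER BOUNDS FOR UNIFORMITY INSPIRED KERNEL DISTRIBUTION FUNCTION ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Youndjé selects the bandwidth of a kernel distribution function estimator by making its values at the observations resemble a uniform sample. We determine how close this resemblance can be for nonnegative symmetric kernels. For every continuous distribution and every bandwidth, even one chosen with knowledge of the distribution, the expected average absolute error is at least $(5Q(n)+1)/(24n)$, where $Q$ is Ramanujan's function. An exact bound is also given for the average squared error. Asymptotically, these bounds are $5/6$ and $35/54$ of the errors without smoothing. For the closest of $N$ simulated uniform samples, we find the order of the corresponding bound, uniformly in $n$ and $N$. Every compactly supported kernel of this class attains the bounds if an oracle may first apply an increasing transformation to the data.

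Keywords and phrases: kernel estimation, bandwidth selection, distribution function, lower bound, permutohedron.

## 1. Introduction

Let $X_1,\dots,X_n$, $n\ge2$, be i.i.d. with distribution function $F$. Given a kernel $K$, a bandwidth $h>0$ and a continuous, strictly increasing function $\tau$, set

$$F_h(x)=\frac1n\sum_{j=1}^nH\left(\frac{\tau(x)-\tau(X_j)}{h}\right),\qquad H(x)=\int_{-\infty}^xK(t)\,dt.$$

The choice $\tau(x)=x$ gives the usual kernel estimator. Transformations were studied by Swanepoel and Van Graan [17].

Youndjé [18] chooses $h$ so that the leave-one-out values of the usual estimator are close to a simulated uniform sample, which stands in for $F(X_1),\dots,F(X_n)$. That paper proves that the empirical distribution of these values tends to the uniform law, and compares the selectors by simulation with the bandwidth minimizing the true error. We ask how small the error and the selection criterion can be made.

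The classical results do not answer this question. The deficiency results of Reiss [15] concern deterministic bandwidths, and the first order gains of Chacón et al. [5] use signed kernels. The minimax theorem of Dvoretzky et al. [7] concerns the worst $F$, and does not apply to a bandwidth that depends on $F$. For densities, distribution-free lower bounds were given by Devroye and Penrod [6]. We know of no earlier exact bound of this kind for distribution functions.

Section 2 reduces the problem to the distance between a random point of a cube and a polytope, the permutohedron. The ingredients of this reduction are classical. The main results are the exact moments of this distance, in Section 3, and its small ball probabilities, in Section 4. All proofs are in the Appendix.

## 2. Basic Idea and Fundamental Inequality

We use the following conditions:

(A.1) $K$ is a symmetric probability density;

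(A.2) $K$ vanishes outside $[-1,1]$;

(A.3) $F$ is continuous.

Condition (A.2) serves only to show that the bounds are attained.

For $1\le p<\infty$ and $x\in\mathbb R^n$, write $\|x\|_p=(n^{-1}\sum|x_i|^p)^{1/p}$. The error of the estimator is

$$\mathcal E_p=\big\|\big(F_h(X_i)-F(X_i)\big)_i\big\|_p .$$

Thus $\mathcal E_1=AAE$ and $\mathcal E_2^2=ASE$ are the errors tabulated in [18], where the weight function is taken equal to 1.

Let $X_{(1)},\dots,X_{(n)}$ be the order statistics, and let $F_h^{-(i)}$ be the estimator computed without $X_{(i)}$, with the same $K$, $h$ and $\tau$. Let $V_h$ be the empirical distribution of the values $F_h^{-(i)}(X_{(i)})$, and $V_n^S$ that of a set $S=\{U_1,\dots,U_n\}$ of distinct points of $[0,1]$. The selection criteria of [18] are the cases $p=1,2$ of

$$d_p(V_h,V_n^S)=\big\|\big(F_h^{-(i)}(X_{(i)})-U_{(i)}\big)_i\big\|_p .$$

Put $x_i=\tau(X_{(i)})/h$ and

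$$s_i=\sum_{j\ne i}H(x_i-x_j)=\sum_{j=1}^nH(x_i-x_j)-\frac12. \tag{1}$$

The sequence $(s_i)$ is nondecreasing. Because $H(t)+H(-t)=1$, each pair of observations shares one unit between its two members, like the two players of a match. Hence

$$\sum_{i\le k}s_i\ge\binom k2\quad(1\le k\le n),\qquad\text{with equality for }k=n. \tag{2}$$

These are the conditions of Landau [11] and Moon [13] for the scores of a tournament. With $L=n-1+2a$, the number $(s_i+a)/L$ equals $F_h(X_{(i)})$ for $a=1/2$ and $F_h^{-(i)}(X_{(i)})$ for $a=0$.

To measure how far $S$ is from satisfying (2), set

$$z_i=LU_{(i)}-(i-1+a).$$

Let $\hat z$ be the isotonic regression of $z$, that is, the sequence of slopes of the greatest convex minorant of its partial sums. It is the only nondecreasing sequence such that

$$\sum_{i\le k}\hat z_i\le\sum_{i\le k}z_i\ \text{ for all }k,\quad\text{with equality if }k=n\text{ or }\hat z_k<\hat z_{k+1}. \tag{3}$$

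We denote $\|\hat z\|_p/L$ by $D_p(S)$ when $a=1/2$, and by $\bar D_p(S)$ when $a=0$. Finally, let $S_F=\{F(X_1),\dots,F(X_n)\}$.

**Theorem 1.** *Assume* (A.1) *and* (A.3). *Almost surely, for all* $K,h,\tau,S$ *and* $1\le p<\infty$,

$$\mathcal E_p\ge D_p(S_F),\qquad d_p(V_h,V_n^S)\ge\bar D_p(S).$$

*If* $K$ *also satisfies* (A.2), *then for each* $h$ *and each of the two inequalities there is a* $\tau$ *giving equality for all* $p$.

This $\tau$ depends on the data and on $F$ or $S$. We do not claim that the bandwidth alone reaches the bounds.

That one projection in the convex order is optimal for every $p$ is due to Gozlan et al. [9]. Its description by a convex minorant is in Alfonsi et al. [1]. The realization of prescribed scores by a paired comparison model is treated by Joe [10]. We include short proofs of the forms needed here.

## 3. The $L^1$ and $L^2$ Errors

Under (A.3), $S_F$ is a uniform sample, so the law of $D_p(S_F)$ does not depend on $F$. Set

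$$b_k=\frac{n!}{(n-k)!\,n^k},\quad \gamma_k=\frac{4^{-k}}{k+2}\binom{2k+2}{k+1},\quad Q(n)=\sum_{k=1}^nb_k,\quad R(n)=\sum_{k=1}^n\gamma_kb_k .$$

Ramanujan's function satisfies $Q(n)=\sqrt{\pi n/2}-1/3+O(n^{-1/2})$ (see [8]). Also $0<R(n)<\sum_{k\ge1}\gamma_k=3$.

**Theorem 2.** *Assume* (A.1) *and* (A.3). *Let* $K$, $h$ *and* $\tau$ *depend in any measurable way on the data, on* $F$ *and on auxiliary random variables. Then*

$$E(AAE)\ge E\,D_1(S_F)=\frac{5Q(n)+1}{24n},$$

$$E(ASE)\ge E\,D_2^2(S_F)=\frac{175n^2-50nQ(n)+22n-24Q(n)+24R(n)}{1620\,n^3}.$$

*For fixed* $h$ *and fixed* $K$ *satisfying* (A.1) *and* (A.2), *these bounds equal* $E(\min_\tau AAE)$ *and* $E(\min_\tau ASE)$.

The two bounds are asymptotic to $5\sqrt{2\pi}/(48\sqrt n)$ and $35/(324n)$. For the empirical distribution function, the expected errors are asymptotic to $\sqrt{2\pi}/(8\sqrt n)$ and $1/(6n)$. The ratios are

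$$\frac56\qquad\text{and}\qquad\frac{35}{54}.$$

So, at every continuous $F$, smoothing of this kind asymptotically removes at most $1/6$ of the absolute error and $19/54$ of the squared error. Using only the equality in (2) would give the weaker bound $E(ASE)\ge1/(12n)$, with ratio $1/2$.

Table 1 compares Theorem 2 with the simulations of [18] for the normal distribution. The "best $h$" minimizes the true error of each sample.

**Table 1.** The lower bounds, and the means over 100 replications reported in Tables 5 and 1 of [18]; $ASE$ is multiplied by $10^6$

| $n$ | $AAE$ bound | best $h$ | median method | $ASE$ bound | best $h$ | fixed point method |
|---|---|---|---|---|---|---|
| 200 | 0.01833 | 0.01805 | 0.01967 | 527 | 565 | 664 |
| 300 | 0.01499 | 0.01470 | 0.01620 | 353 | 358 | 437 |
| 500 | 0.01162 | 0.01230 | 0.01346 | 213 | 266 | 317 |

The simulated means have standard errors of about 5% for $AAE$ and 10% for $ASE$. The two entries below the bound miss it by less than half a standard error.

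## 4. The Pilot Bandwidth Methods

The one step and fixed point methods of [18] draw $N$ independent uniform samples $S_1,\dots,S_N$, pick one that is close to $V_h$, and adjust $h$ to it. By Theorem 1, the final value of the criterion is at least

$$\Delta_p=\min_{1\le k\le N}\bar D_p(S_k),$$

whatever the data, the pilot bandwidth and the number of iterations. Under (A.2), this value is reached if $\tau$ is free. The next theorem gives its order.

**Theorem 3.** *Let* $p\in\{1,2\}$ *and* $\alpha=(2p+2)/(p+2)$. *Let* $S$ *be an i.i.d. uniform sample of size* $n\ge2$. *For* $0<\varepsilon\le n^{-1/2}$,

$$P\big(\bar D_p(S)\le\varepsilon\big)\asymp\varepsilon+(\sqrt n\,\varepsilon)^\alpha. \tag{4}$$

*Consequently, for all* $n\ge2$ *and* $N\ge1$,

$$E\Delta_1\asymp\min\{n^{-1/2}N^{-3/4},\,N^{-1}\},\qquad E\Delta_2\asymp\min\{n^{-1/2}N^{-2/3},\,N^{-1}\}.$$

*Here* $\asymp$ *means that the ratio lies between two positive absolute constants.*

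The two classes of selectors therefore have different limits. The regime changes at $N=n^2$ for the $L^1$ class and at $N=n^{3/2}$ for the $L^2$ class.

## A. Proofs

### A.1. Proof of Theorem 1

Both quantities to be bounded have the form $\|e\|_p/L$, with $e_i=LU_{(i)}-s_i-a$. By (2), $\sum_{i\le k}e_i\le\sum_{i\le k}z_i$, with equality for $k=n$.

Let $\phi(t)=|t|^p$, with right derivative $\phi'$. Convexity and summation by parts give

$$\sum_i\big[\phi(e_i)-\phi(\hat z_i)\big]\ge\sum_i\phi'(\hat z_i)(e_i-\hat z_i)=\sum_{k<n}\big[\phi'(\hat z_{k+1})-\phi'(\hat z_k)\big]\sum_{i\le k}(\hat z_i-e_i).$$

Only indices with $\hat z_k<\hat z_{k+1}$ contribute, and for them the inner sum is nonnegative by (3). This proves the inequalities.

Equality holds if the scores are

$$s_i^*=LU_{(i)}-a-\hat z_i=i-1+z_i-\hat z_i.$$

By (3), $s^*$ satisfies (2). It is also strictly increasing. This is clear at an index $k$ with $\hat z_k=\hat z_{k+1}$. At any other $k$, (2) is an equality, so $s_k^*\le k-1$ and $s_{k+1}^*\ge k$.

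**Lemma 1.** *Under* (A.1) *and* (A.2), *every nondecreasing sequence satisfying* (2) *has the form* (1) *for some* $x\in\mathbb R^n$.

Apply Lemma 1 to $s^*$. By (1), $x_i\ge x_j$ implies $s^*_i\ge s^*_j$, so $x_1<\dots<x_n$. Any $\tau$ with $\tau(X_{(i)})=hx_i$ gives equality. ∎

#### A.1.1. Proof of Lemma 1

We use induction on $n$, the case $n=1$ being trivial.

Suppose that (2) is an equality for some $k<n$. Then $(s_1,\dots,s_k)$ and $(s_{k+1}-k,\dots,s_n-k)$ both satisfy (2). Realize them separately, and place the second group more than one unit to the right of the first.

Otherwise, consider

$$\Psi(x)=\sum_{i<j}\int\max(x_i-t,x_j)K(t)\,dt-\sum_is_ix_i .$$

This function is invariant under common translations of the $x_i$, and $\partial\Psi/\partial x_i=\sum_{j\ne i}H(x_i-x_j)-s_i$. By Jensen's inequality and the rearrangement inequality,

$$\Psi(x)\ge\sum_i(i-1-s_i)x_{(i)}=\sum_{k<n}\Big[\sum_{i\le k}s_i-\binom k2\Big](x_{(k+1)}-x_{(k)}).$$

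All the brackets are positive, so $\Psi$ tends to infinity with the range of $x$. It therefore has a minimizer, and this point satisfies (1). ∎

### A.2. Proof of Theorem 2

By Theorem 1, it suffices to compute the two expectations.

The permutohedron $\mathcal P_k$ is the set of $y\in\mathbb R^k$ whose increasing rearrangement satisfies (2), with $k$ in place of $n$. The coordinates of its points lie in $[0,k-1]$. Its projection on $k-1$ coordinates has volume $k^{k-2}$ (see Postnikov [14]). Let $\pi_k(v)$ be the probability that all coordinates of a uniform point of $\mathcal P_k$ are at least $v$.

For $k\ge1$ and any real $a$, define

$$\rho_k(j)=\sum_{i=k-j+1}^k(i-1+a)=j\Big(k+a-\frac{j+1}2\Big),$$

$$\mathcal A_k(a)=\Big\{y\in[0,\infty)^k:\ \sum_{i\in I}y_i\le\rho_k(|I|)\text{ for all }I\subset\{1,\dots,k\}\Big\}.$$

Put $q_k(a)=\mathrm{Vol}\,\mathcal A_k(a)/k!$ and $q_0=1$. For $k\ge1$, the function $q_k$ is continuous and piecewise polynomial, and vanishes for $a\le-(k-1)/2$.

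For $a\ge0$, these polytopes and their volumes appear in Amanbayeva and Wang [2] and Behrend et al. [3], whose decomposition into pyramids we use. We also need negative $a$. There one facet has an unknown volume, which we eliminate between two identities.

Let $t_j=j^{j-1}/j!$.

**Lemma 2.** *For* $k\ge1$ *and all but finitely many real* $a$,

$$q_k'(a)=t_k\pi_k(-a)+\sum_{j=1}^{k-1}t_jq_{k-j}(a), \tag{5}$$

$$(k-1+2a)\,q_k'(a)=2kq_k(a)-\sum_{j=1}^{k-1}(k-j)t_jq_{k-j}(a). \tag{6}$$

For a uniform sample, let $Y_i=LU_i$ and $M(c)=\#\{i:\hat z_i\le-c\}$.

**Lemma 3.** *Let* $a,c\ge0$, $L>0$ *and* $0\le k\le n$, *with* $k\ge1$ *or* $c=0$. *Up to a null set,* $M(c)=k$ *if and only if the* $k$ *smallest* $Y_i$ *form a point of* $\mathcal A_k(a-c)$ *and the other values, reflected by* $y\mapsto L-y$, *form a point of* $\mathcal A_{n-k}(a+c)$. *Every pair of such points arises in this way. Hence*

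$$P(M(c)=k)=n!\,L^{-n}q_k(a-c)\,q_{n-k}(a+c). \tag{7}$$

**Generating functions.** We work with formal power series in $w$. Let $T=\sum_{j\ge1}t_jw^j$, $\theta=1-T$ and $\mathcal D=w\,\partial/\partial w$. Then $w=Te^{-T}$ and $\mathcal D=(T/\theta)\,\partial/\partial T$. For any series $g(T)=\sum g_kT^k$ and $n\ge1$, Lagrange inversion [8] gives

$$\frac{n!}{n^n}\,[w^n]\,\frac{g(T)}{\theta}=\sum_{k=0}^ng_kb_k . \tag{8}$$

Let $q(a)=\sum_{k\ge0}q_k(a)w^k$. Summing (7) over $k$, with $a=1/2$ and $c=0$, gives $q(1/2)^2=\sum n^nw^n/n!=1/\theta$. For $a>0$, (5) reads $q'(a)=Tq(a)$. Therefore

$$q(a)=e^{(a-1/2)T}\theta^{-1/2},\qquad a\ge0. \tag{9}$$

Now take $a=1/2$ in Lemma 3, and set

$$u(c)=\mathcal Dq(\tfrac12-c),\qquad f(c)=e^{cT}u(c),\qquad G_0=f(0),\qquad G_p=p\int_0^\infty c^{p-1}f(c)\,dc .$$

Each coefficient of $f(c)$ is continuous, piecewise polynomial, and zero for large $c$. The integrations below are therefore valid coefficient by coefficient.

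By (7) and (9), $\sum_n(n^n/n!)\,EM(c)\,w^n=\theta^{-1/2}f(c)$. The symmetry $U_i\mapsto1-U_i$ gives

$$n^{p+1}ED_p^p=E\sum_i|\hat z_i|^p=2p\int_0^\infty c^{p-1}EM(c)\,dc.$$

Hence, by (8),

$$n^{p+1}ED_p^p=\sum_{k=0}^ng_kb_k,\qquad\text{where }g=2\theta^{1/2}G_p. \tag{10}$$

**A recursion for $G_p$.** In (6), put $a=1/2-c$, multiply by $kw^k$ and sum over $k$. This gives

$$-(\mathcal D-2c)\,\partial_cu=\mathcal D\big[(2-T)u\big].$$

Substituting $u=e^{-cT}f$, with subscripts for partial derivatives, we get

$$(\mathcal D-cT/\theta)(2\theta f+f_c)+2c(Tf-f_c)=0.$$

The terms in $cTf$ cancel, leaving

$$2Tf_T-\frac{2T}\theta f+\frac T\theta f_{cT}-\Big(2+\frac T\theta\Big)cf_c=0.$$

Multiply by $pc^{p-1}$ and integrate, using $\int_0^\infty c^mf_c\,dc=-G_m$ for $m=0,1,\dots$. With primes denoting derivatives in $T$, the result is

$$2TG_p'+\big[2p+(p-2)T/\theta\big]G_p=p\,(T/\theta)\,G_{p-1}',$$

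or equivalently

$$\big(T^p\theta^{1-p/2}G_p\big)'=\frac p2\,T^p\theta^{-p/2}G_{p-1}'. \tag{11}$$

The starting value, from (9), is $G_0=\frac12(\theta^{-5/2}-\theta^{-3/2})$.

**(i) Case $p=1$.** The right side of (11) is $\frac18(5\theta^{-4}-8\theta^{-3}+3\theta^{-2})$. Its integral from $T=0$ is $T^2(5-2\theta)/(24\theta^3)$. Thus

$$G_1=\tfrac1{24}\big(5\theta^{-7/2}-7\theta^{-5/2}+2\theta^{-3/2}\big),\qquad g_k=\frac{5k^2+k}{24}.$$

**(ii) Case $p=2$.** Now (11) reads

$$(T^2G_2)'=\tfrac1{48}\big(35-105\theta+111\theta^2-47\theta^3+6\theta^4\big)\theta^{-11/2}.$$

Integrating from $T=0$, we find

$$24T^2g=\tfrac{70}9\theta^{-4}-30\theta^{-3}+\tfrac{222}5\theta^{-2}-\tfrac{94}3\theta^{-1}+12-\tfrac{128}{45}\theta^{1/2}.$$

Since $[T^{k+2}]\theta^{1/2}=-\gamma_k/8$, it follows that

$$g_k=\frac{175k^3+75k^2+44k-48+48\gamma_k}{3240}.$$

In both cases $g_0=0$. With $b_{n+1}=0$, the identity $kb_k=n(b_k-b_{k+1})$ and summation by parts give

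$$\sum_{k=1}^nkb_k=n,\qquad\sum_{k=1}^nk^2b_k=nQ(n),\qquad\sum_{k=1}^nk^3b_k=2n^2-nQ(n).$$

Substitution in (10) yields both formulas of Theorem 2. ∎

#### A.2.1. Proof of Lemma 2

For $a<-(k-1)/2$ all terms vanish, so let $a>-(k-1)/2$. Fix $I$ with $|I|=j\ge1$, and consider the face of $\mathcal A_k(a)$ on which $\sum_{i\in I}y_i=\rho_k(j)$.

For $j<k$, we claim that this face is

$$\big\{y:\ y_I\in\mathcal P_j+(k-j+a)\mathbf 1,\quad y_{I^c}\in\mathcal A_{k-j}(a)\big\}.$$

The constraints for subsets of $I$ give the first condition. Those for supersets of $I$ give the second, because $\rho_k(j+m)-\rho_k(j)=\rho_{k-j}(m)$.

Conversely, suppose that both conditions hold. A sum of $l$ coordinates in $I$ and $m$ outside $I$ is at most

$$\rho_k(l)+\rho_k(j+m)-\rho_k(j)\le\rho_k(l+m),$$

by concavity of $\rho_k$. Moreover $y_I\ge0$, since $k-j+a>0$ whenever $\mathcal A_{k-j}(a)$ is nonempty. This proves the claim.

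For $j=k$, the face is the nonnegative part of $\mathcal P_k+a\mathbf 1$.

Let $A_j$ be the volume of the face after one coordinate in $I$ is deleted, and set $q_{k,j}=\binom kj\,jA_j/k!$. We have shown that

$$q_{k,j}=t_jq_{k-j}(a)\quad(j<k),\qquad q_{k,k}=t_k\pi_k(-a).$$

The bound $\rho_k(j)$ grows with $a$ at rate $j$. Hence $q_k'=\sum_jq_{k,j}$, which is (5).

Next, cut $\mathcal A_k(a)$ into pyramids with apex at the origin. The pyramid over the above face has volume $\rho_k(j)A_j/k$, and the faces $y_i=0$ contribute nothing. Thus

$$2kq_k=\sum_j(2k+2a-j-1)\,q_{k,j}=(k-1+2a)\,q_k'+\sum_j(k-j)\,q_{k,j}.$$

The unknown term $q_{k,k}$ has coefficient zero in the last sum, and (6) follows. ∎

#### A.2.2. Proof of Lemma 3

Almost surely, $M(c)$ is the unique minimizer of $k\mapsto\sum_{i\le k}(z_i+c)$. An index $k$ is a minimizer if and only if

$$\sum_{i=k-m+1}^k(z_i+c)\le0\quad(m\le k),\qquad\sum_{i=k+1}^{k+m}(z_i+c)\ge0\quad(m\le n-k).$$

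The reflection replaces $z_i$ by $-z_{n+1-i}$. So these are the inequalities defining the two polytopes.

Conversely, take any point of each polytope. The first gives values in $[0,k-1+a-c]$, and the second, after reflection, gives values in $[k+a-c,L]$. The two groups are thus separated. They lie in $[0,L]$ because either the first group is nonempty or $c=0$. There are $\binom nk$ choices of labels for the first group, which gives (7). ∎

### A.3. Proof of Theorem 3

Here $a=0$, and $C$ denotes an absolute constant whose value may change.

A *configuration* of size $\kappa=k$ is a point $y\in\mathcal A_k(0)$ with nondecreasing coordinates. Let $\nu$ be $e^{-k}$ times Lebesgue measure on the configurations of size $k$. The empty configuration has mass 1.

The isotonic regression $\hat z$ of $(y_i-i+1)_i$ is nonpositive. Its maximal runs of equal values are called *blocks*, and $-\hat z_i$ is the *depth* of the block containing $i$. The first block is the deepest. Put $\Phi=\sum|\hat z_i|^p$, and let $M(c)$ be the total size of the blocks of depth at least $c$.

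The numbers $\beta_j=t_je^{-j}$ sum to 1, and $\beta_j\asymp j^{-3/2}$.

**Lemma 4.** *Under* $\nu$, *the configurations with blocks of sizes* $j_1,\dots,j_m$ *and depths* $v_1>\dots>v_m>0$ *have density*

$$\pi_{j_1}(v_1)\,\beta_{j_1}\cdots\beta_{j_m}\,dv_1\cdots dv_m .$$

Equivalently, the size and depth of the first block have measure $\beta_j\pi_j(v)e^v\,dv$. Given this block, the other depths form a unit Poisson process on $(0,v)$, with independent sizes of law $(\beta_j)$. This is a discrete relative of the structure found by Bertoin [4] for integrated Brownian motion.

Let $Z(x)$ be the total size of these Poisson blocks over an interval of length $x$. By Lagrange inversion, for $j\ge1$ and $m\ge1$,

$$P(Z(x)=j)=\frac{x(x+j)^{j-1}e^{-x-j}}{j!}\le x\beta_j,\qquad P(Z(x)>m)\le\frac{Cx}{\sqrt m}. \tag{12}$$

**Lemma 5.** *For* $m\ge1$, *we have* $\nu(\kappa\le m)\asymp m^{1/4}$ *and* $\int_{\{\kappa\le m\}}\Phi\,d\nu\le Cm^{5/4+p/2}$.

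The exponent $1/4$ is the one found by Sinai [16] for integrated random walks; see also Majumdar et al. [12].

Let $\Lambda(v)$ be the mass of the configurations with no block deeper than $v$.

**Lemma 6.** *For* $v>0$ *and* $k\ge1$,

$$\Lambda(v)\le C\sqrt{1+v},\qquad e^v\pi_k(v)\le C\sqrt{1+v}.$$

*Moreover,* $\pi_k(v)\ge1/2$ *for* $k\ge2$ *and* $v\le1/4$.

Set

$$\delta=(n-1)\varepsilon,\qquad\eta=n\delta^p,\qquad r=\eta^{1/(p+2)}.$$

Since $\varepsilon\le n^{-1/2}$, we have $\delta\le r\le\sqrt n$.

The isotonic regression of a sample splits at the index $M(0)$. So Lemma 3, with $a=c=0$, gives

$$P(\bar D_p\le\varepsilon)=\frac{n!\,e^n}{(n-1)^n}\,\Gamma,\qquad\Gamma=(\nu\otimes\nu)\{\kappa+\kappa'=n,\ \Phi+\Phi'\le\eta\},$$

where primes refer to the second configuration. The factor before $\Gamma$ has order $\sqrt n$, and $\varepsilon r\asymp(\sqrt n\,\varepsilon)^\alpha$. Thus (4) is equivalent to

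$$\Gamma\asymp n^{-3/2}\delta\,(1+r). \tag{13}$$

**Upper bound in (13).** The set $\mathcal B=\{M(4r)\le r^2\}$ contains $\{\Phi\le\eta\}$. We first show that

$$\nu(\mathcal B)\le C\sqrt{1+r}. \tag{14}$$

The part where $M(4r)=0$ is covered by Lemma 6. On the other part, condition on the blocks of depth at least $4r$. The remaining size has the law of $Z(4r)$. By (12), it is at most $C(1+r)^2$ with probability at least $1/2$. This part therefore has mass at most $2\nu(\kappa\le C(1+r)^2)$, and Lemma 5 gives (14).

Now fix $k\ge n/2$, and suppose that $\kappa=k$ and $\Phi\le\eta$. Then $M(4\delta)\le n/4$, so the blocks of depth less than $4\delta$ have total size at least $n/4$. One of two cases occurs.

(a) *The first block has depth less than $4\delta$ and size at least $n/8$.* By Lemma 6, this case has mass at most

$$\int_0^{4\delta}\sum_{j\ge n/8}\beta_j\pi_j(v)e^v\,P(Z(v)=k-j)\,dv\le Cn^{-3/2}\delta\sqrt{1+\delta}.$$

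(b) *The blocks of depth less than $4\delta$, other than the first block, have total size at least $n/8$.* Condition on the first block and on all blocks of depth at least $4\delta$. Since $\delta\le r$, this determines whether $\mathcal B$ holds. It also determines the value $j$ that the remaining size must take, and we need $j\ge n/8$. By (12), this value has probability at most $4\delta\beta_j$. The mass is therefore at most $Cn^{-3/2}\delta\,\nu(\mathcal B)$.

It follows that $\nu(\kappa=k,\Phi\le\eta)\le Cn^{-3/2}\delta\sqrt{1+r}$. In any pair counted by $\Gamma$, one configuration has size at least $n/2$ and the other lies in $\mathcal B$. Integrating over the latter and using (14) gives the upper bound.

**Lower bound in (13).** We first treat $r_0\le r\le\omega\sqrt n$, for constants $r_0$ and $\omega\le1/2$ chosen below. For a constant $\omega_1\in(0,1]$, let $m=\omega_1r^2$ and

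$$\mathcal G=\{\kappa\le m,\ \Phi\le\eta/4,\ \text{the first block is deeper than }\delta\}.$$

If $m\ge1$, Lemmas 5 and 6 and Markov's inequality give

$$\nu(\mathcal G)\ge\omega_1^{1/4}\sqrt r\,\big(C^{-1}-C\omega_1^{1+p/2}\big)-C\sqrt{1+\delta}.$$

Note that $\delta/r=(r^2/n)^{1/p}\le\omega^{2/p}$. Choose $\omega_1$ small, then $r_0$ large and $\omega$ small. We obtain $m\ge1$ and $\nu(\mathcal G)\ge\sqrt r/C$.

Take two configurations in $\mathcal G$. Insert into the first a block of size $n-\kappa-\kappa'\ge n/2$, at any depth in $(0,\delta/2)$. This adds at most $\eta/2$ to $\Phi$ and does not change the first block. The inserted block can be recognized as the only one of size greater than $m$. So Lemma 4 gives

$$\Gamma\ge\nu(\mathcal G)^2\,\frac\delta2\,\min_{j\le n}\beta_j\ge n^{-3/2}\delta r/C .$$

If $r<r_0$, take one configuration empty, and the other a single block of size $n$ and depth at most $\min(\delta,1/4)$. By Lemmas 4 and 6, $\Gamma\ge\beta_n\min(\delta,1/4)/2$. This suffices because $\delta\le r<r_0$.

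Finally, if $r>\omega\sqrt n$, decrease $\varepsilon$ until $r=\omega\sqrt n$. This changes $\varepsilon$ by a bounded factor and does not increase $\Gamma$. The proof of (4) is complete.

**The minimum over $N$ samples.** Let $\varepsilon_*=\min(N^{-1},n^{-1/2}N^{-1/\alpha})$. By (4) and a union bound, $P(\Delta_p\le t\varepsilon_*)\le Ct$ for $0<t\le1$. Hence $E\Delta_p\ge\varepsilon_*/C$.

In the other direction, (4) gives

$$E\Delta_p\le\int_0^{n^{-1/2}}e^{-N[\varepsilon+(\sqrt n\varepsilon)^\alpha]/C}\,d\varepsilon+(1-C^{-1})^{N-1}E\bar D_p .$$

The integral is at most $C\varepsilon_*$. Taking $s_i=i-1$ in Section A.1 shows that $\bar D_p\le\|z\|_2/(n-1)$. Since $E(U_{(i)}-\frac{i-1}{n-1})^2\le C/n$, we get $E\bar D_p\le Cn^{-1/2}$. The last term is thus at most $Cn^{-1/2}N^{-1}\le C\varepsilon_*$. ∎

#### A.3.1. Proof of Lemma 4

By (3), $y$ has the stated blocks if and only if, for each $l$, its $l$th block is a nondecreasing point of

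$$\mathcal P_{j_l}+(j_1+\dots+j_{l-1}-v_l)\mathbf 1.$$

Because the depths decrease, successive blocks are automatically in increasing order. So the condition $y\ge0$ affects only the first block, where it retains the fraction $\pi_{j_1}(v_1)$.

An unrestricted block of size $j$ with depth in $dv$ has volume $j^{j-2}\cdot j\,dv/j!=t_j\,dv$. Multiplying these volumes and the factor $e^{-\kappa}$ gives the result. ∎

#### A.3.2. Proof of Lemma 5

Evaluate the series of Section A.2 at $w=e^{-1-\lambda}$, $0<\lambda\le1$. They converge there, by their closed forms, and $\theta\sim\sqrt{2\lambda}$ as $\lambda\to0$. By (9),

$$\int e^{-\lambda\kappa}\,d\nu=q(0)\sim e^{-1/2}(2\lambda)^{-1/4}.$$

Karamata's Tauberian theorem gives the first assertion.

A configuration with $M(c)=k\ge1$ consists of an ordered point of $\mathcal A_k(-c)$ followed by arbitrary blocks with depths in $(0,c)$. By Lemma 4,

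$$\int e^{-\lambda\kappa}M(c)\,d\nu=e^{cT}\mathcal Dq(-c)=e^{-T/2}f(c+\tfrac12).$$

Since $\Phi=p\int_0^\infty c^{p-1}M(c)\,dc$, the formulas for $G_1$ and $G_2$ yield

$$\int e^{-\lambda\kappa}\Phi\,d\nu\le G_p\le C\theta^{-5/2-p}.$$

Taking $\lambda=1/m$ gives the second assertion. ∎

#### A.3.3. Proof of Lemma 6

Let $\mu_k$ be the smallest coordinate of a uniform point of $\mathcal P_k$, so that $\mu_1=0$.

For $k\ge2$, cut $\mathcal P_k$ into pyramids with apex at its center $\frac{k-1}2\mathbf 1$. The facet $\sum_{i\in I}y_i=\binom j2$, with $|I|=j$ and $1\le j<k$, is $\mathcal P_j\times(\mathcal P_{k-j}+j\mathbf 1)$. At the center, this sum exceeds $\binom j2$ by $j(k-j)/2$. So the index $J$ of the pyramid containing a uniform point satisfies

$$P(J=j)\ \propto\ \binom kj j^{j-1}(k-j)^{k-j-1}\ \propto\ \beta_j\beta_{k-j}.$$

By symmetry, $P(J>k/2)\le1/2$. For $j\le k/2$,

$$P(J=j)\le\frac{\beta_j\beta_{k-j}}{\beta_1\beta_{k-1}}\le C\beta_j.$$

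A uniform point of a pyramid is a uniform point of its base, contracted towards the apex by the factor $B=e^{-\xi/(k-1)}$, where $\xi$ is an independent standard exponential variable. Hence

$$\mu_k\overset{d}{=}(1-B)\frac{k-1}2+B\mu_J\le\frac\xi2+\mu_J. \tag{15}$$

Dropping the term $B\mu_J$ gives $\pi_k(v)\ge(1-2v/(k-1))^{k-1}\ge1-2v$ for $0<v\le1/4$. This is the last assertion.

Put $\Pi=\sup_k\pi_k$ and $\sigma=\sum_j\beta_j\pi_j$. By Lemma 4,

$$\Lambda(v)=1+\int_0^ve^x\sigma(x)\,dx<\infty.$$

The bounds on the law of $J$ give $P(\mu_J\ge x)\le\Pi(x)/2+C\sigma(x)$. So (15) implies, for $v>0$,

$$\Pi(v)\le\psi(v):=e^{-2v}+\int_0^ve^{-2(v-x)}\big[\Pi(x)+C\sigma(x)\big]\,dx.$$

We have $\psi(0)=1$ and $\psi'\le-\psi+C\sigma$ almost everywhere. Therefore

$$e^v\Pi(v)\le C\Lambda(v). \tag{16}$$

It remains to bound $\Lambda(v)$. Let $m=C_0(1+v)^2$, where $C_0$ is a large constant, and split the nonempty configurations according to the size of their first block.

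By (16), those whose first block has size greater than $m$ contribute at most $Cm^{-1/2}v\Lambda(v)\le\Lambda(v)/2$.

Given a first block of size at most $m$ and depth at most $v$, the other blocks have total size at most $m$ with probability at least $1/2$, by (12). These configurations thus contribute at most $2\nu(\kappa\le2m)$.

By Lemma 5, we conclude that

$$\Lambda(v)\le2+4\nu(\kappa\le2m)\le C\sqrt{1+v}.$$

The bound on $\pi_k$ follows from (16). ∎
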